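\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Long-range order and phase transition in Nash equilibria\\ of the one-dimensional Ising game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Ising game with entropic control cost on a ring of $N$ players with nearest-neighbor coupling $J$, inverse temperature $\beta$, and discount rate $r$. We prove that its Markov perfect equilibria have a disordered and an ordered regime, although the Ising chain itself never orders. If $\beta J$ is below a small constant times $r\ln(r+2)$, the equilibrium is unique and its correlations decay exponentially. If $\beta J$ is above a large constant times $r\ln(r+2)+1/r$, then for every odd $N\ge3$ there is an equilibrium that has all the symmetries of the game and exhibits long-range order, a bimodal magnetization, and a reversal time exponential in $N$. In this equilibrium the players follow the global majority, on which their costs do not depend. At the same low temperatures, a terminal field of size $\beta^{-1}\ln(\beta J/2)$ magnetizes the unique finite-horizon equilibrium for every horizon, even against a weak opposing field. For even $N$, the number of stationary equilibria is at least doubly exponential in $N$. The constants do not depend on $N$. The proof constructs an invariant polytope for the coupled Hamilton--Jacobi--Bellman equation.
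\end{abstract}

\maketitle

\section{Introduction}

Large populations of optimizing agents can order in much the same way as spins. Most of what is known about this analogy comes from mean-field games \cite{LL,HMC}, where transitions have been found in games of Kuramoto type \cite{YMMS,CCS} and in two-state games \cite{HS}. Hiura, Koike, and Kanazawa \cite{HKK} recently made the analogy very close. With an entropic control cost, stationary mean-field equilibria are Gibbs distributions, and the mean-field Ising game has the Curie--Weiss exponent. They asked about bimodality, metastability, and equilibrium selection when the number of players is finite. Feldman, Kim, and Palmer \cite{FKP} studied a spatial Ising game with long-range interactions and singled out nearest-neighbor interactions as a harder open case.

The first test of the analogy beyond mean field is the chain. A one-dimensional Gibbs state with short-range interactions has no long-range order at positive temperature \cite{Ising,vanHove}. Myopic players obey this rule, since their logit dynamics is the Glauber dynamics \cite{Glauber,Blume}, and on a ring they quickly select the risk-dominant convention \cite{Ellison}. Existing results on forward-looking players in sparse networks point the same way. For linear-quadratic games, or under smallness or monotonicity conditions, correlations and the influence of distant players decay \cite{LS,CR1,CR2,NT}. These results do not reach strongly coupled games such as the Ising game at low temperature.

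Foresight is known to matter in coordination problems. Expectations can be self-fulfilling \cite{Krugman,MM}, and a player who moves first can induce others to follow \cite{FS,Gale,LM}. It is also known that irreversible dynamics can escape the restrictions on Gibbs states \cite{BG,Gacs}, but there the transition rates are designed for the purpose. In a game the rates cannot be chosen. They must solve $N2^N$ coupled nonlinear equations, which have to be controlled uniformly in $N$.

In this paper, we prove that the nearest-neighbor Ising game orders in one dimension. At high temperature its Markov perfect equilibrium is unique and disordered. Below a temperature that does not depend on $N$, there is an exact equilibrium in which every player follows the majority of the whole ring. For odd $N$ it has all the symmetries of the game. Its stationary distribution nevertheless has long-range order, and the magnetization changes sign on the time scale $(\beta J)^{N-1}e^{O(N)}$. Strategic behavior thus turns a nearest-neighbor cost into an effective interaction of infinite range. The same construction gives spontaneous magnetization, coexistence of phases in a weak field, and a doubly exponential number of equilibria. For $r\ge1$, our bounds for the two regimes match up to a constant factor and place the transition at $\beta J\asymp r\ln(r+2)$. The mean-field threshold $2(r+2)$ of Ref.~\cite{HKK} is instead linear in $r$.

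Section~\ref{sec:general} describes the game and reduces the construction of equilibria to that of invariant sets. Section~\ref{sec:model} defines the one-dimensional model, states the theorems, and derives the ordering properties. Section~\ref{sec:conclusion} discusses what remains open. The invariant polytope is constructed in Appendix~\ref{app:polytope}, and the high-temperature regime is treated in Appendices~\ref{app:unique} and \ref{app:decay}.

\section{General structure}
\label{sec:general}

\subsection{Finite-player game}

We use the framework of Ref.~\cite{HKK} with binary spins. For $s\in\{-1,+1\}^N$, let $s^j$ be $s$ with the $j$-th spin reversed, and write $\Delta_jg(s)\coloneqq g(s^j)-g(s)$. Player $i$ observes the whole configuration $S(t)$ and chooses the flip rate $\lambda_i(t,s)>0$ of the $i$-th spin. Rates are measurable in $t$ and bounded on bounded time intervals. Starting from $S(t)=s$, the player minimizes
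\begin{align}
\bbE\left[\int_t^T dt'\,e^{-r(t'-t)}\Big\{c_i(S(t'))+\frac{2}{\beta}(\lambda_i\ln\lambda_i-\lambda_i+1)\Big\}+e^{-r(T-t)}g_i(S(T))\right],
\end{align}
where $\beta,r>0$. Here $c_i$ is the energetic cost, and the expression in round brackets is the relative entropy rate with respect to flipping at rate one. Unless a horizon is specified, $T=\infty$ and there is no terminal cost $g_i$.

\subsection{Nash equilibria}

By an \emph{equilibrium} we mean a Markov perfect Nash equilibrium: each $\lambda_i$ is optimal against the other rates from every $(t,s)$. Rates that agree for almost every $t$ are identified. An equilibrium is \emph{stationary} if its rates do not depend on $t$. It then defines an irreducible Markov chain, and $\langle\cdot\rangle$ denotes the average over the stationary distribution of that chain.

Let $u_i$ be $\beta/2$ times the value function of player $i$. The minimum of $\lambda\ln\lambda-\lambda+1+\lambda z$ is $1-e^{-z}$, attained only at $\lambda=e^{-z}$. Dynamic programming and verification therefore show that equilibria correspond to bounded solutions of the coupled Hamilton--Jacobi--Bellman (HJB) equation \cite{HKK,GMS}
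\begin{align}\label{eq:HJB}
-\partial_tu_i=\cH_i(u)\coloneqq-ru_i+\frac{\beta}{2}c_i+1-\lambda_i+\sum_{j\ne i}\lambda_j\Delta_ju_i,
\qquad \lambda_j=e^{-\Delta_ju_j}.
\end{align}
In backward time $\tau$ this is an autonomous differential equation $du/d\tau=\cH(u)$ in dimension $N2^N$. For finite $T$ it is solved from $u_i=\beta g_i/2$, with $\tau=T-t$. The solution consists of value functions and so cannot blow up. Hence a finite-horizon game has exactly one equilibrium. The stationary equilibria are the zeros of $\cH$. Adding constants to $c_i$ or $g_i$ does not change the equilibria.

\subsection{Invariant sets}

We use the method of invariant regions \cite{CCSm}. A set is \emph{invariant} if solutions of $du/d\tau=\cH(u)$ that start in it remain in it for $\tau\ge0$. A bounded polytope given by finitely many affine inequalities $\Psi(u)\le\chi$ is invariant if $d\Psi/d\tau<0$ at every point of the polytope where $\Psi(u)=\chi$. Indeed, at a first exit time all the inequalities would continue to hold for a while.

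A \emph{symmetry} of the game is a permutation of the players, possibly combined with the reversal of all spins, that preserves the costs. Symmetries act linearly on $u$ and commute with $\cH$.

\begin{lemma}\label{lem:brouwer}
A nonempty compact convex invariant set contains a zero of $\cH$. If a group of symmetries preserves the set, the zero can be chosen to be fixed by that group.
\end{lemma}

\begin{proof}
The points of the set that are fixed by the group form a compact convex invariant set, which is nonempty by averaging. By Brouwer's theorem, for each $h>0$ it contains an orbit with $u(h)=u(0)$. The average of $\cH$ along this orbit vanishes. Any limit point of $u(0)$ as $h\downarrow0$ is a zero of $\cH$.
\end{proof}

\section{Model: one-dimensional Ising game}
\label{sec:model}

\subsection{Definition}

Place $N\ge3$ players on a ring. We write $j\sim i$ for neighbors and $|i-j|$ for the distance along the ring. Let $e_i(s)\in\{0,1,2\}$ be the number of neighbors that disagree with player $i$. The \emph{Ising chain game} has the energetic cost
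\begin{align}
c_i(s)=Je_i(s)=J-\frac J2\,s_i\sum_{j\sim i}s_j,\qquad J>0.
\end{align}
Equation~\eqref{eq:HJB} depends on the parameters only through $r$ and
\begin{align}
K\coloneqq\beta J/2 .
\end{align}
We write $M\coloneqq\sum_is_i$ and $m\coloneqq M/N$.

At low temperature we also allow perturbations. In a \emph{$\delta$-perturbed chain game}, the $N$ players lie on one or more disjoint rings, each of length at least three, and
\begin{align}\label{eq:pert}
c_i=J(e_i+f_i),\qquad \sum_{j=1}^N\rho_{ij}\le\delta,\qquad \rho_{ij}\coloneqq\max_s|\Delta_jf_i(s)| .
\end{align}
One example is an external field, $Jf_i=-hs_i$ with $2|h|\le\delta J$. Another is the nearest-neighbor game on a $d$-dimensional torus with coupling $J$ along one axis and $J_\perp$ along the others, provided $4(d-1)|J_\perp|\le\delta J$.

\subsection{Disordered equilibrium at high temperature}

\begin{theorem}\label{thm:high}
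There is an absolute constant $c_0>0$ such that the following holds for the Ising chain game whenever $K\le c_0\,r\ln(r+2)$.
\begin{enumerate}
\item[(i)] There is exactly one equilibrium, and it is stationary.
\item[(ii)] The equilibrium rates of the finite-horizon game converge to those in (i) as $T-t\to\infty$, uniformly in $N$ and in all terminal costs bounded by a given constant.
\item[(iii)] $\langle s_i\rangle=0$ and $|\langle s_is_j\rangle|\le Ae^{-|i-j|/\xi}$, where $A$ and $\xi$ depend only on $K$ and $r$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are proved in Appendix~\ref{app:unique}, and part (iii) in Appendix~\ref{app:decay}.

\subsection{Equilibria that follow a voting rule}

The following heuristic, which is not used in the proofs, shows what changes at low temperature. A player at a domain wall has one broken bond both before and after flipping, so a myopic player is indifferent. Suppose, however, that the next player is expected to follow. Flipping then passes the wall on, and every unit of delay costs $K$. Flipping at a large rate $\lambda$ costs about $K/\lambda+\ln\lambda$ plus a constant, which is smallest at $\lambda=K$. A wall can therefore move ballistically in whichever direction it is expected to move. We show that this direction can be set by a vote of all the players.

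A \emph{voting rule} is a function $\phi:\{-1,+1\}^N\to\{-1,+1\}$ of one of two kinds. A \emph{constant rule} is $\phi\equiv+1$ or $\phi\equiv-1$. A \emph{majority rule} equals $\operatorname{sgn}M$ when $M\ne0$ and is arbitrary when $M=0$. Set
\begin{align}
x_i(s)\coloneqq\mathbf 1\{s_i\ne\phi(s)\},\qquad n(s)\coloneqq\sum_ix_i(s).
\end{align}
We call player $i$ a \emph{dissenter} if $x_i=1$ and a \emph{conformer} if $x_i=0$. The player is \emph{pivotal} if $\phi(s^i)\ne\phi(s)$. Since $\phi$ is nondecreasing in every spin, a pivotal player is a conformer both before and after the flip.

\begin{theorem}\label{thm:rule}
There are absolute constants $\delta>0$, $\Gamma>1$, and $C_0\ge8\Gamma^2$ with the following property. Suppose that
\begin{align}\label{eq:low}
K\ge C_0\left[r\ln(r+2)+r^{-1}\right].
\end{align}
Consider any $\delta$-perturbed chain game and any voting rule $\phi$. If $\phi$ is a majority rule, assume that each $f_i$ takes the same value at the two constant configurations. Then there is a stationary equilibrium with
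\begin{align}\label{eq:rates}
\lambda_i(s)=a_i(s)\times
\begin{cases}
K&\text{if $i$ is a dissenter},\\
1&\text{if $i$ is pivotal},\\
K^{-1}&\text{otherwise},
\end{cases}
\qquad \Gamma^{-1}\le a_i(s)\le\Gamma .
\end{align}
It can be chosen invariant under all symmetries of the game that preserve the ring bonds and map dissenters to dissenters. Moreover, for every finite horizon, the unique equilibrium with terminal cost $g_i=2\beta^{-1}x_i\ln K$ satisfies Eq.~\eqref{eq:rates} at all times.
\end{theorem}

The proof is given in Appendix~\ref{app:polytope}. For the rest of this section, $\delta$, $\Gamma$, and $C_0$ are the constants of Theorem~\ref{thm:rule}. The bracket in Eq.~\eqref{eq:low} is at least one, so $K\ge8\Gamma^2$ and
\begin{align}
q\coloneqq(\Gamma/K)^2\le1/64 .
\end{align}

\subsection{Long-range order and rare transitions}

Our main result concerns the majority rule.

\begin{theorem}\label{thm:order}
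Assume Eq.~\eqref{eq:low} and let $N\ge3$ be odd. The Ising chain game has a stationary equilibrium that is invariant under rotations, reflections, and spin reversal, and has the following properties.
\begin{enumerate}
\item[(i)] For all $i$ and $j$,
\begin{align}
\langle s_i\rangle=0,\qquad\langle s_is_j\rangle\ge1-4q .
\end{align}
\item[(ii)] Each of the events $m>1-4q$ and $m<-(1-4q)$ has stationary probability at least $(1-e^{-qN/3})/2$.
\item[(iii)] Starting from a constant configuration, the first time $\Theta$ at which $m$ changes sign satisfies
\begin{align}\label{eq:lifetime}
\left(\frac{K}{4\Gamma^2}\right)^{N-1}\le\bbE[\Theta]\le\left(4\Gamma^2K\right)^{N-1}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:rule} with $\phi=\operatorname{sgn}M$, and write $N=2\nu+1$. Then $|M|=N-2n$ and $0\le n\le\nu$. A flip of a dissenter lowers $n$ by one. If $n<\nu$, no player is pivotal, and a flip of a conformer raises $n$ by one. If $n=\nu$, all $\nu+1$ conformers are pivotal, and their flips reverse the sign of $M$ without changing $n$.

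Let $\pi_k$ be the stationary probability of $n=k$. For $k<\nu$, the stationary fluxes from $k$ to $k+1$ and back are equal. Equation~\eqref{eq:rates} then gives
\begin{align}\label{eq:ratio}
\frac{N-k}{k+1}\,(\Gamma K)^{-2}\le\frac{\pi_{k+1}}{\pi_k}\le\frac{N-k}{k+1}\,q .
\end{align}
Thus $\pi_k/[\binom Nkq^k]$ is nonincreasing. It follows that $n$ is stochastically dominated by a binomial variable with parameters $N$ and $q/(1+q)$, and hence by one with parameters $N$ and $q$. Rotation invariance gives $\langle x_i\rangle\le q$. Since $s_is_j\ge1-2x_i-2x_j$, this and the reversal symmetry prove (i). The Chernoff bound gives $\bbP(n\ge2qN)\le e^{-qN/3}$, which together with the reversal symmetry proves (ii).

For (iii), regard a pivotal flip as a jump of $n$ to an absorbing state $\nu+1$. A birth--death chain with birth rates $b_k$ and death rates $d_k$, started at $n$, is absorbed after the mean time
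\begin{align}
H(n)=\sum_{k=n}^{\nu}\frac{1}{b_k\omega_k}\sum_{l=0}^k\omega_l,\qquad\omega_k=\prod_{l<k}\frac{b_l}{d_{l+1}} .
\end{align}
This function decreases in $n$. Take the largest birth rates and the smallest death rates allowed by Eq.~\eqref{eq:rates}. Then the drift of $H(n)$ in the equilibrium is at least $-1$, and Dynkin's formula gives $\bbE[\Theta]\ge H(0)$. Here $\omega_k=\binom Nkq^k$ and $b_\nu=(\nu+1)\Gamma$, so the term with $k=\nu$ and $l=0$ yields
\begin{align}
\bbE[\Theta]\ge\frac{(K/\Gamma)^{N-1}}{N2^{N-1}\Gamma}.
\end{align}
The opposite extreme rates give $\bbE[\Theta]\le H(0)$ with $\omega_k=\binom Nk(\Gamma K)^{-2k}$. In that case $\sum_{l\le\nu}\omega_l\le2^{N-1}$ and $(b_k\omega_k)^{-1}\le\Gamma(\Gamma K)^{N-1}$ for all $k\le\nu$. Hence $\bbE[\Theta]\le N2^{N-1}\Gamma(\Gamma K)^{N-1}$. Equation~\eqref{eq:lifetime} follows because $N\le2^{N-1}$.
\end{proof}

The same proof applies to the weakly coupled chains on a $d$-dimensional torus described below Eq.~\eqref{eq:pert}, when all side lengths are odd and at least three.

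By Eq.~\eqref{eq:ratio}, $\pi_k/\pi_0$ equals $\binom NkK^{-2k}$ up to a factor between $\Gamma^{-2k}$ and $\Gamma^{2k}$. To this accuracy the magnetization is distributed as in a Gibbs state with the infinite-range weight $K^{|M|}$. The strategies are nonlocal as well. Given any $i\ne j$, take a configuration with $|M|=1$ in which $i$ dissents and $j$ conforms. Reversing $s_j$ then lowers $\lambda_i$ by a factor of at least $K/\Gamma^2$, whatever the distance between the two players. The decay of influence found in Refs.~\cite{CR1,CR2} therefore does not extend to this game.

\subsection{Spontaneous magnetization and coexistence in a field}

In statistical mechanics, a phase is selected by a distant boundary condition. In a game, the boundary can be placed in the distant future. The equilibrium is then unique, so no choice among equilibria is involved.

\begin{corollary}\label{cor:field}
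Assume Eq.~\eqref{eq:low}, consider a $\delta$-perturbed chain game, and let $\sigma=\pm1$. For every finite horizon $T$, the unique equilibrium with terminal cost $g_i=-\sigma\beta^{-1}(\ln K)s_i$ satisfies
\begin{align}\label{eq:relax}
\bbP(S_i(t)\ne\sigma)\le e^{-Kt/\Gamma}+q
\end{align}
for all $i$, all $0\le t\le T$, and every initial configuration. The infinite-horizon game has a stationary equilibrium that satisfies Eq.~\eqref{eq:relax} for all $t\ge0$.
\end{corollary}

\begin{proof}
Use the constant rule $\phi\equiv\sigma$. The terminal cost differs from that of Theorem~\ref{thm:rule} by a constant. No player is ever pivotal, so $\frac{d}{dt}\bbE[x_i]\le-(K/\Gamma)\bbE[x_i]+\Gamma/K$.
\end{proof}

The terminal field $\beta^{-1}\ln K$ tends to zero as $\beta\to\infty$, and its direct weight in the cost at time zero is $e^{-rT}$. It nevertheless fixes the phase for every $T$, in contrast to Theorem~\ref{thm:high}(ii). Both phases also survive in an external field $0<h\le\delta J/2$. In such a field the all-plus configuration minimizes the energetic cost of every player. Yet in the equilibrium with $\sigma=-1$, a chain that starts there moves to the minus phase in a time of order $1/K$, and its expected magnetization stays close to $-1$ afterwards.

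\subsection{Number of equilibria}

\begin{corollary}
Assume Eq.~\eqref{eq:low} and let $N\ge4$ be even. The Ising chain game has at least $2^{\binom{N}{N/2}}$ stationary equilibria.
\end{corollary}

\begin{proof}
This is the number of majority rules. Since $K/\Gamma>\Gamma$, the dissenters in Eq.~\eqref{eq:rates} are exactly the players whose rate exceeds $\Gamma$. The rates therefore determine $\phi$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The correspondence between Nash equilibria and Gibbs states that holds in mean field does not carry over to the chain. At high temperature the Ising chain game has a unique disordered equilibrium. At low temperature it has equilibria with long-range order, exponentially rare reversals, and coexistence in a field, none of which occurs in the Ising chain. For $r\ge1$ the two regimes are separated by at most a constant factor in $\beta$.

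Several questions remain. We have shown that ordered equilibria exist at low temperature, and we do not claim that all equilibria are ordered. The constants were chosen to keep the proof short: $\Gamma$ and $C_0$ are extremely large, and $\delta$ is extremely small. We do not determine whether there is a single critical temperature, or the order of the transition. Finally, isotropic lattices with $d\ge2$ are not covered. The proof uses the fact that a dissenter next to a conformer has at most one dissenting neighbor, so that delays cannot multiply from one player to the next.

\appendix

\section{Invariant polytope}
\label{app:polytope}

We prove Theorem~\ref{thm:rule}. Fix
\begin{align}
\alpha\coloneqq1.02,\qquad W\coloneqq e^{52},\qquad\Gamma\coloneqq e^{2W+2}.
\end{align}
In this appendix the constants in $O(\cdot)$ are absolute. They do not depend on $N$, $K$, $r$, or $\delta$. We assume $K\ge8\Gamma^2$ throughout and choose $\delta$ and $C_0$ at the end.

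\subsection{Definition of the polytope}

After subtracting constants, we may assume that $f_i(\sigma,\dots,\sigma)=0$ for each value $\sigma$ taken by $\phi$. Flipping the dissenters one at a time gives
\begin{align}\label{eq:f}
|f_i|\le\delta y_i,\qquad y_i\coloneqq\delta^{-1}\sum_j\rho_{ij}x_j\in[0,1].
\end{align}
Let $b\coloneqq2^{-|M|/2}=2^{n-N/2}$ for a majority rule and $b\coloneqq0$ for a constant rule. Define the slack
\begin{align}
\chi_i\coloneqq\frac{1+b+y_i}{12}\in\left[\frac1{12},\frac14\right]
\end{align}
and the concave function
\begin{align}
F(w)\coloneqq\min\{\alpha(w+2),\,25\alpha\}.
\end{align}
Write $u_i=r^{-1}+x_i\ln K+w_i$. Let $\cP$ be the set of $u$ such that, for every $i$ and at every configuration,
\begin{subequations}\label{eq:P}
\begin{align}
-w_i&\le\chi_i&&\text{if }x_i=0,\label{eq:Pa}\\
w_i-\sum_{j\sim i}x_jF(w_j)&\le\chi_i&&\text{if }x_i=0,\label{eq:Pb}\\
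-w_i-\tfrac12&\le\chi_i&&\text{if }x_i=1\text{ and }e_i\ge1,\label{eq:Pc}\\
-w_i-W&\le\chi_i&&\text{if }x_i=1,\label{eq:Pd}\\
w_i-W&\le\chi_i&&\text{if }x_i=1.\label{eq:Pe}
\end{align}
\end{subequations}
The essential constraint is Eq.~\eqref{eq:Pb}. A conformer pays for a broken bond until the dissenting neighbor flips. That neighbor pays for the same bond, so the neighbor's own value bounds the delay.

Equation~\eqref{eq:Pb} is equivalent to the affine inequalities obtained by replacing each $F(w_j)$ with $\ell_j(w_j)$, where $\ell_j$ is either of the two affine functions that define $F$. Hence $\cP$ is a polytope, and it contains $w=0$. In $\cP$, a conformer with $k$ dissenting neighbors satisfies
\begin{align}\label{eq:conf}
-\tfrac14\le w_i\le\tfrac14+25.5\,k ,
\end{align}
and every player satisfies $|w_i|\le W+1$. In particular $\cP$ is compact. The rates $\lambda_i=e^{-\Delta_iu_i}$ have the form \eqref{eq:rates} with $a_i=e^{-\Delta_iw_i}\in[\Gamma^{-1},\Gamma]$.

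The symmetries named in the theorem preserve $\cP$, and the terminal cost in the theorem corresponds to $w=0$ up to an additive constant. By Lemma~\ref{lem:brouwer}, it remains only to prove that $\cP$ is invariant.

\subsection{Drift of the slack}

Fix $u\in\cP$. Call the flips of dissenters \emph{fast} and the flips of nonpivotal conformers \emph{slow}. A fast or slow flip of $j$ does not change $x_k$ for $k\ne j$. Define
\begin{align}
Lg\coloneqq\sum_{j\ \mathrm{nonpivotal}}\frac{\lambda_j}{K}\Delta_jg .
\end{align}
The coefficient $\lambda_j/K$ equals $a_j$ for a fast flip and $a_j/K^2$ for a slow flip. Let $I(s)=1$ if some player is pivotal at $s$, and $I(s)=0$ otherwise.

We have $Lx_j\le-x_j/\Gamma+\Gamma/K^2$, and hence $Ly_i\le-y_i/\Gamma+\Gamma/K^2$. For a majority rule, a fast flip halves $b$ and a slow flip doubles it, so
\begin{align}
Lb\le b\left(-\frac{n}{2\Gamma}+\frac{N\Gamma}{K^2}\right).
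\end{align}
If $n\ge N/4$, the right-hand side is at most $-bN/(16\Gamma)$. If $n<N/4$, it is at most $N2^{-N/4}\Gamma/K^2\le3\Gamma/K^2$. When $I=1$ we have $|M|\le2$, which implies $b\ge1/2$ and $n\ge N/4$. (For $N=3$ it implies $n=1$.) Therefore
\begin{align}\label{eq:slack}
L\chi_i\le-\frac{y_i}{12\Gamma}-\frac{IN}{384\Gamma}+O(K^{-2}).
\end{align}
This also holds for a constant rule, for which $b=I=0$.

\subsection{Derivative on a face}

Let a dot denote $K^{-1}d/d\tau$. A pivotal flip has rate at most $\Gamma$ and changes each $u_k$ by $O(\ln K)$. Equation~\eqref{eq:HJB} thus gives
\begin{align}\label{eq:wdot}
\dot w_k=e_k-x_ka_k+\sum_{\substack{j\ne k\\ \mathrm{nonpivotal}}}\frac{\lambda_j}{K}\Delta_jw_k+R_k+O(\eta),
\end{align}
where
\begin{align}
R_k\coloneqq f_k-\frac rK(x_k\ln K+w_k),\qquad\eta\coloneqq\frac1{K^2}+\frac{IN\ln K}{K}.
\end{align}

Suppose that one of the affine inequalities in Eq.~\eqref{eq:P} is an equality for player $i$ at the configuration $s$. Denote its left-hand side by $\Psi$, regarded as a function of the configuration, with the choice of the $\ell_j$ held fixed. At $s$ it is an affine function of $w_i$ and the $w_j$ with $j\sim i$. Call its coefficients $\theta_k$, so that $\dot\Psi=\sum_k\theta_k\dot w_k$ and $|\theta_k|\le\alpha$. We insert Eq.~\eqref{eq:wdot} and sort the nonpivotal flips into three groups.

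First, consider a fast flip of some $j\ne i$, or a slow flip of some $j$ that is neither $i$ nor a neighbor of $i$. Such a flip preserves the condition under which the inequality is imposed. Hence $\Psi(s^j)\le\chi_i(s^j)$, while $\Psi(s)=\chi_i(s)$, and so
\begin{align}\label{eq:max}
\Delta_j\Psi\le\Delta_j\chi_i .
\end{align}
The sums in Eq.~\eqref{eq:wdot} contribute $(\lambda_j/K)\Delta_j\Psi$ to $\dot\Psi$ for such a flip, with one exception. In Eq.~\eqref{eq:Pb}, a fast flip of a neighbor $j$ removes the term $-\ell_j(w_j)$ from $\Psi$, and the contribution is $a_j[\Delta_j\Psi-\ell_j(w_j(s))]$. Equation~\eqref{eq:max} controls all distant players at once, without any decay of their influence.

Second, there are at most three slow flips among $i$ and its neighbors. They contribute $O(K^{-2})$ both to $\dot\Psi$ and to $L\chi_i$.

Third, if $i$ dissents, the flip of $i$ is absent from the sum in Eq.~\eqref{eq:wdot} for $k=i$. It contributes $a_i\Delta_i\chi_i\ge-a_i/6$ to $L\chi_i$.

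Altogether,
\begin{align}\label{eq:face}
\dot\Psi\le Z+L\chi_i+\sum_k\theta_kR_k+O(\eta),
\end{align}
where $Z$ is given below for each face. Call $s$ \emph{calm} if $x_i=0$ and $e_i=0$. We claim that $Z=0$ if $s$ is calm, and that $Z\le-1/\Gamma$ otherwise.

\emph{Face \eqref{eq:Pa}.} Here $Z=-e_i$, and the claim is immediate.

\emph{Face \eqref{eq:Pb}.} Since $e_i=\sum_{j\sim i}x_j$, we have
\begin{align}
Z=\sum_{j\sim i}x_j\left[1-\ell_j'e_j+a_j\big(\ell_j'-\ell_j(w_j)\big)\right].
\end{align}
Let $j\sim i$ be a dissenter. Then $e_j\ge1$, and Eq.~\eqref{eq:Pc} gives $w_j\ge-3/4$. Equality in the constraint forces $\ell_j(w_j)=F(w_j)$. If $\ell_j(w)=\alpha(w+2)$, the bracket is
\begin{align}
1-\alpha e_j-\alpha a_j(1+w_j)\le1-\alpha=-0.02 .
\end{align}
If $\ell_j\equiv25\alpha$, then $w_j(s)\ge23$. At $s^j$, player $j$ is a conformer with at most one dissenting neighbor, so Eq.~\eqref{eq:conf} gives $w_j(s^j)<26$. Hence $a_j\ge e^{-3}$, and the bracket is
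\begin{align}
1-25.5\,a_j\le1-25.5\,e^{-3}<-0.2 .
\end{align}
Thus $Z\le-0.02\,e_i$, and $Z=0$ if $e_i=0$.

\emph{Face \eqref{eq:Pc}.} Here $Z=-e_i+\frac76a_i$. We have $w_i(s)\le-\frac12-\frac1{12}$ and $w_i(s^i)\ge-\frac14$, so $a_i\le e^{-1/3}$. Therefore $Z\le-1+\frac76e^{-1/3}<-0.1$.

\emph{Face \eqref{eq:Pd}.} By Eq.~\eqref{eq:Pc}, equality is possible only if $e_i=0$, so both neighbors dissent. After either neighbor $j$ flips, Eq.~\eqref{eq:Pc} applies to $i$. For these two flips, Eq.~\eqref{eq:max} improves to $\Delta_j\Psi\le\Delta_j\chi_i-(W-\frac12)$. Hence
\begin{align}
Z=\tfrac76a_i-\left(W-\tfrac12\right)\sum_{j\sim i}a_j .
\end{align}
Equations~\eqref{eq:Pd} and \eqref{eq:conf} give $a_i\le e^{-W+1/6}$ and $a_j\ge e^{-W-51.5}$. Since $W=e^{52}$,
\begin{align}
Z\le e^{-W}\left[\tfrac76e^{1/6}-(2W-1)e^{-51.5}\right]\le e^{-W}(1.4-3)<-1/\Gamma .
\end{align}

\emph{Face \eqref{eq:Pe}.} Here $Z=e_i-\frac56a_i$. Equation~\eqref{eq:conf} gives $a_i\ge e^{W-52}$, so $Z<-1$.

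This proves the claim.

\subsection{Choice of constants}

If $s$ is calm, then $\Psi(s)=\pm w_i(s)=\chi_i(s)$, and Eq.~\eqref{eq:f} gives
\begin{align}
\sum_k\theta_kR_k=\pm f_i-\frac{r\chi_i}{K}\le\delta y_i-\frac{r}{12K}.
\end{align}
Equations~\eqref{eq:slack} and \eqref{eq:face} then yield
\begin{align}\label{eq:calm}
\dot\Psi\le-y_i\left[\frac1{12\Gamma}-\delta\right]-IN\left[\frac1{384\Gamma}-O\Big(\frac{\ln K}{K}\Big)\right]-\frac rK\left[\frac1{12}-O\Big(\frac1{rK}\Big)\right].
\end{align}
If $s$ is not calm, they yield
\begin{align}\label{eq:notcalm}
\dot\Psi\le-\left[\frac1\Gamma-O\Big(\delta+\frac{r\ln K}{K}+\frac1{K^2}\Big)\right]-IN\left[\frac1{384\Gamma}-O\Big(\frac{\ln K}{K}\Big)\right].
\end{align}
Condition \eqref{eq:low} implies
\begin{align}
K\ge C_0,\qquad rK\ge C_0,\qquad\frac{r\ln K}{K}\le\frac{\ln C_0+2}{C_0}.
\end{align}
For the last inequality, use that $(\ln K)/K$ decreases, together with $K\ge C_0$ if $r\le1$ and $K\ge C_0r\ln(r+2)$ if $r>1$. We can therefore choose an absolute $\delta>0$ and an absolute $C_0\ge8\Gamma^2$ such that all the brackets in Eqs.~\eqref{eq:calm} and \eqref{eq:notcalm} are positive. Then $\dot\Psi<0$ on every face, so $\cP$ is invariant. This completes the proof of Theorem~\ref{thm:rule}.

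\section{Uniqueness at high temperature}
\label{app:unique}

We prove Theorem~\ref{thm:high}(i) and (ii). The gradient estimate adapts a standard one for spin systems \cite{Liggett}, and weighted estimates for Nash systems appear in Ref.~\cite{CR1}. Set
\begin{align}
\kappa\coloneqq K/r,\qquad\Lambda\coloneqq e^{2\kappa+1},\qquad B\coloneqq\frac{12K}{r+2}\le12\kappa .
\end{align}
Take $c_0\le1/100$. The assumption $\kappa\le c_0\ln(r+2)$ gives
\begin{align}\label{eq:small}
\frac{4\Lambda B}{r}\le0.48\,e\,\frac{\ln(r+2)}{(r+2)^{0.98}}<1 .
\end{align}
Suppose that $0\le u_i\le U$ at $\tau=0$. The costs are nonnegative and each player may choose the rate one, so
\begin{align}\label{eq:apriori}
0\le u_i\le2\kappa(1-e^{-r\tau})+Ue^{-r\tau}.
\end{align}
In the same way, $0\le u_i\le2\kappa$ in every infinite-horizon equilibrium.

\subsection{Existence of a local equilibrium}

Consider a solution with $0\le u_i\le2\kappa$, so that all rates are at most $\Lambda$. Define
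\begin{align}
D_{ik}\coloneqq\max_s|\Delta_ku_i(s)|,\qquad\|D\|\coloneqq\max_i\sum_k2^{|i-k|}D_{ik}.
\end{align}
Since $\Delta_k\ln\lambda_j=-\Delta_j\Delta_ku_j$, we have
\begin{align}\label{eq:dlambda}
|\Delta_k\lambda_j|\le2\Lambda D_{jk}.
\end{align}
Let $z=\Delta_ku_i$. Because $z(s^k)=-z(s)$, the maximum of $z$ is $D_{ik}$. For $k\ne i$, Eq.~\eqref{eq:HJB} gives
\begin{align}
\partial_\tau z=-\left[r+\lambda_k(s)+\lambda_k(s^k)\right]z+K\Delta_ke_i-\Delta_k\lambda_i+\sum_{j\ne i,k}\left[\lambda_j(s^k)\Delta_jz+\Delta_k\lambda_j\,\Delta_ju_i\right].
\end{align}
At a maximum of $z$ we have $\Delta_jz\le0$ for every $j$. In particular $\Delta_k\ln\lambda_i=-\Delta_iz\ge0$. Moreover $\lambda_k(s)+\lambda_k(s^k)\ge2$, since the product of these two rates is one. For $k=i$, the two terms containing $\lambda_k$ in the first bracket are absent, and $-\Delta_i\lambda_i=-2\sinh z\le-2z$ takes their place. In both cases the upper right derivative satisfies
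\begin{align}
\partial_\tau D_{ik}\le-(r+2)D_{ik}+K\max_s|\Delta_ke_i|+2\Lambda\sum_jD_{ij}D_{jk}.
\end{align}
Multiplying by $2^{|i-k|}\le2^{|i-j|}2^{|j-k|}$ and summing over $k$, we obtain
\begin{align}
\partial_\tau\|D\|\le-(r+2)\|D\|+6K+2\Lambda\|D\|^2 .
\end{align}
At $\|D\|=B$, Eq.~\eqref{eq:small} shows that the right-hand side is at most $-6K+rB/2<0$. The compact convex set $\{0\le u_i\le2\kappa,\ \|D\|\le B\}$ is therefore invariant. By Lemma~\ref{lem:brouwer}, it contains a stationary solution $u$.

\subsection{Comparison with other equilibria}

Let $\tilde u$ be any solution whose rates $\tilde\lambda_j$ are at most $\Lambda$. No locality is assumed for $\tilde u$. The difference $\zeta=\tilde u-u$ satisfies
\begin{align}
\partial_\tau\zeta_i=-r\zeta_i-\lambda_i\left(e^{-\Delta_i\zeta_i}-1\right)+\sum_{j\ne i}\tilde\lambda_j\Delta_j\zeta_i+\sum_{j\ne i}(\tilde\lambda_j-\lambda_j)\Delta_ju_i .
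\end{align}
At a pair $(i,s)$ that maximizes $|\zeta_i(s)|$, the second and third terms do not increase $|\zeta_i(s)|$. The last term is at most $2\Lambda B\|\zeta\|_\infty$ in absolute value. By Eq.~\eqref{eq:small},
\begin{align}\label{eq:contract}
\partial_\tau\|\zeta\|_\infty\le-\frac r2\|\zeta\|_\infty .
\end{align}
For an infinite-horizon equilibrium, this gives $\|\zeta(t)\|_\infty\le2\kappa e^{-r(t'-t)/2}$ for every $t'>t$. Hence $\zeta=0$, which proves (i).

For a finite horizon, add a constant so that the terminal values lie in $[0,U]$. By Eq.~\eqref{eq:apriori}, we have $0\le\tilde u_i\le2\kappa+1$, and thus $\tilde\lambda_j\le\Lambda$, as soon as $Ue^{-r\tau}\le1$. From then on Eq.~\eqref{eq:contract} applies, which proves (ii).

\section{Decay of correlations}
\label{app:decay}

We prove Theorem~\ref{thm:high}(iii). Uniqueness implies invariance under spin reversal, so $\langle s_i\rangle=0$. Since $\kappa$ may be large, we compare the equilibrium with a Glauber dynamics at coupling $\kappa$, using a standard space-time block argument.

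The stationary HJB equation and the bound $|1-\lambda_i|\le\Lambda D_{ii}$ give $|u_i-\kappa e_i|\le\Lambda B/r$. Hence
\begin{align}
|\lambda_i-\lambda_i^0|\le\varepsilon\coloneqq\frac{24\Lambda^2\kappa}{r+2},\qquad
\lambda_i^0\coloneqq e^{-s_ih_i},\qquad h_i\coloneqq\kappa\sum_{j\sim i}s_j .
\end{align}
The rates $\lambda^0$ are reversible for the Ising measure $\mu\propto\exp(\kappa\sum_is_is_{i+1})$.

We construct both dynamics, from all initial configurations, on one probability space. Each site has a Poisson clock of rate $2\Lambda$, with marks uniform on $[0,2\Lambda]$. When the clock rings, a spin $-1$ flips if the mark is below its rate. A spin $+1$ flips if the mark is above $2\Lambda$ minus its rate. For $\lambda^0$ this construction preserves the order of configurations.

\subsection{Relaxation of the Glauber dynamics}

Let $\mu_t$ be the law of the $\lambda^0$ dynamics started from the all-plus configuration, and let $m_t$ be its mean spin. The copies started from all plus and all minus disagree at a given site with probability $m_t$.

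By reversibility, $\mu_t(s)/\mu(s)$ is proportional to the probability of being at all plus at time $t$ when starting from $s$. It is therefore increasing in $s$, a property familiar from Ref.~\cite{PW}. Consequently, the conditional mean of $s_i$ under $\mu_t$, given the other spins, is at least $\tanh h_i$. Since $\cosh h_i\ge1$ and $\tanh h_i=\frac12\tanh(2\kappa)\sum_{j\sim i}s_j$,
\begin{align}
\frac{dm_t}{dt}=-2\,\bbE_{\mu_t}\left[\cosh h_i\,(s_i-\tanh h_i)\right]\le-\gamma m_t,\qquad\gamma\coloneqq2(1-\tanh2\kappa).
\end{align}
Thus $m_t\le e^{-\gamma t}$, with $2e^{-4\kappa}\le\gamma\le2$.

\subsection{Relaxation of the equilibrium dynamics}

Let $p_{jk}(t)$ be the maximum over $s$ of the probability that the equilibrium dynamics started from $s$ and from $s^k$ disagree at site $j$ at time $t$. A disagreement is created at a rate equal to the difference of the two flip rates. Equation~\eqref{eq:dlambda} therefore gives $p(t)\le e^{2\Lambda Dt}$ entrywise. With $V\coloneqq2\Lambda(1+12\kappa)$,
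\begin{align}\label{eq:speed}
\sum_k2^{|j-k|}p_{jk}(t)\le e^{Vt}.
\end{align}

Call a mark \emph{exceptional} if it lies within $\varepsilon$ of one of the six thresholds used by the $\lambda^0$ dynamics. Exceptional marks occur at each site at rate at most $12\varepsilon$. At all other marks, the two dynamics obey the same nearest-neighbor update rule.

Let $R\coloneqq\lceil3Vt\rceil$, and trace the dependence of spin $j$ at time $t$ backward under this rule. Each end of the interval of dependence advances at rate $2\Lambda$. The interval thus leaves the set $\{k:|j-k|\le R\}$ with probability at most $2\cdot2^{-R}e^{2\Lambda t}\le2e^{-Vt}$. If it does not leave, and this set has no exceptional mark up to time $t$, then the two dynamics give the same spin at $j$ for every initial configuration. Hence
\begin{align}
p_{jk}(t)\le e^{-\gamma t}+2e^{-Vt}+12\varepsilon(2R+1)t .
\end{align}
We use this bound for $|j-k|\le R$ and Eq.~\eqref{eq:speed} for the remaining sites. Since $\gamma\le V$,
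\begin{align}
\sum_kp_{jk}(t)\le4(2R+1)e^{-\gamma t}+12\varepsilon(2R+1)^2t .
\end{align}
Take $t=t_0\coloneqq10V/\gamma^2$, so that $2R+1\le90(V/\gamma)^2$. The first term is then at most $360e^{-10}<1/4$. Because $V=O(e^{3\kappa})$ and $1/\gamma=O(e^{4\kappa})$, the second term is
\begin{align}
O\left(\frac{\kappa e^{43\kappa}}{r+2}\right)=O\left(c_0\frac{\ln(r+2)}{(r+2)^{0.57}}\right)=O(c_0),
\end{align}
with absolute constants. We fix $c_0\le1/100$ so small that $\sum_kp_{jk}(t_0)\le1/2$ for all $j$.

Let $P_t$ be the semigroup of the equilibrium dynamics. For any function $g$,
\begin{align}
\max_s|\Delta_kP_tg|\le\sum_jp_{jk}(t)\max_s|\Delta_jg| .
\end{align}
Iteration gives $\sum_k\max_s|\Delta_kP_ts_i|\le2e^{Vt_0}2^{-\lfloor t/t_0\rfloor}$. Differentiating $\langle P_ts_i\,P_ts_j\rangle$ in $t$ and using stationarity, we obtain
\begin{align}
\langle s_is_j\rangle=\int_0^\infty dt\,\sum_k\big\langle\lambda_k\,\Delta_kP_ts_i\,\Delta_kP_ts_j\big\rangle .
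\end{align}
The integrand is bounded in absolute value by $4\Lambda e^{2Vt_0}4^{-\lfloor t/t_0\rfloor}$. By Eq.~\eqref{eq:speed}, it is also bounded by $4\Lambda e^{2Vt}2^{-|i-j|}$. We use the second bound for $t\le|i-j|/(4V)$ and the first for larger $t$. Both parts decay exponentially in $|i-j|$, with constants that depend only on $K$ and $r$. This proves Theorem~\ref{thm:high}(iii).

\begin{thebibliography}{99}
\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, Jpn. J. Math. \textbf{2}, 229 (2007).
\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. \textbf{6}, 221 (2006).
\bibitem{YMMS} H. Yin, P. G. Mehta, S. P. Meyn, and U. V. Shanbhag, Synchronization of coupled oscillators is a game, IEEE Trans. Autom. Control \textbf{57}, 920 (2012).
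\bibitem{CCS} R. Carmona, Q. Cormier, and H. M. Soner, Synchronization in a Kuramoto mean field game, arXiv:2210.12912.
\bibitem{HS} F. H\"ofer and H. M. Soner, Synchronization games, arXiv:2402.08842.
\bibitem{HKK} K. Hiura, H. Koike, and K. Kanazawa, Detailed balance and phase transition in Nash equilibria of mean-field Ising game, arXiv:2610.36518.
\bibitem{FKP} W. M. Feldman, I. C. Kim, and A. Z. Palmer, The sharp interface limit of an Ising game, arXiv:2301.00851.
\bibitem{Ising} E. Ising, Beitrag zur Theorie des Ferromagnetismus, Z. Phys. \textbf{31}, 253 (1925).
\bibitem{vanHove} L. van Hove, Sur l'int\'egrale de configuration pour les syst\`emes de particules \`a une dimension, Physica \textbf{16}, 137 (1950).
\bibitem{Glauber} R. J. Glauber, Time-dependent statistics of the Ising model, J. Math. Phys. \textbf{4}, 294 (1963).
\bibitem{Blume} L. E. Blume, The statistical mechanics of strategic interaction, Games Econ. Behav. \textbf{5}, 387 (1993).
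\bibitem{Ellison} G. Ellison, Learning, local interaction, and coordination, Econometrica \textbf{61}, 1047 (1993).
\bibitem{LS} D. Lacker and A. Soret, A case study on stochastic games on large graphs in mean field and sparse regimes, arXiv:2005.14102.
\bibitem{CR1} M. Cirant and D. F. Redaelli, Some remarks on linear-quadratic closed-loop games with many players, arXiv:2401.06534.
\bibitem{CR2} M. Cirant and D. F. Redaelli, On the unimportance of distant players in sparse stochastic differential network games, arXiv:2604.27157.
\bibitem{NT} E. Neuman and S. Tuschmann, Stochastic games on large sparse graphs, arXiv:2602.15557.
\bibitem{Krugman} P. Krugman, History versus expectations, Q. J. Econ. \textbf{106}, 651 (1991).
\bibitem{MM} A. Matsui and K. Matsuyama, An approach to equilibrium selection, J. Econ. Theory \textbf{65}, 415 (1995).
\bibitem{FS} J. Farrell and G. Saloner, Standardization, compatibility, and innovation, RAND J. Econ. \textbf{16}, 70 (1985).
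\bibitem{Gale} D. Gale, Dynamic coordination games, Econ. Theory \textbf{5}, 1 (1995).
\bibitem{LM} R. Lagunoff and A. Matsui, Asynchronous choice in repeated coordination games, Econometrica \textbf{65}, 1467 (1997).
\bibitem{BG} C. H. Bennett and G. Grinstein, Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems, Phys. Rev. Lett. \textbf{55}, 657 (1985).
\bibitem{Gacs} P. G\'acs, Reliable cellular automata with self-organization, J. Stat. Phys. \textbf{103}, 45 (2001).
\bibitem{GMS} D. A. Gomes, J. Mohr, and R. R. Souza, Continuous time finite state mean field games, Appl. Math. Optim. \textbf{68}, 99 (2013).
\bibitem{CCSm} K. N. Chueh, C. C. Conley, and J. A. Smoller, Positively invariant regions for systems of nonlinear diffusion equations, Indiana Univ. Math. J. \textbf{26}, 373 (1977).
\bibitem{Liggett} T. M. Liggett, \emph{Interacting Particle Systems} (Springer, New York, 1985).
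\bibitem{PW} Y. Peres and P. Winkler, Can extra updates delay mixing?, Commun. Math. Phys. \textbf{323}, 1007 (2013).
\end{thebibliography}

\end{document}
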